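\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Covariance Intersection without Linearization:\\ Minimax Attitude Fusion and Exactly Consistent\\ Distributed Pose Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed invariant Kalman filters fuse correlated poses by covariance intersection (CI), and their guarantees concern a linearized error. This paper treats the true error. We first solve the fusion problem on $SO(3)$. For chordal error and any number of estimates with given second-moment bounds, we find the exact minimax risk and a randomized rule attaining it. No rule attains the usual CI bound within a constant factor, whereas CI applied to Gram matrices is minimax up to a universal constant. We then use Gram matrices to build a distributed filter on $SE_2(3)$ for the model of Li, Li, Huang, Yang and Wu, with known noise laws and no IMU bias. From a consistent initialization it is exactly consistent in the Gram sense at every noise level. It is globally mean-square stable on jointly rooted switching networks, provided the weights are bounded below and the landmark measurements are nondegenerate. For Gaussian noise of size $\sigma$, a second stage bounds the true logarithmic error by $1+O(\sigma)$ times the linearized covariance, uniformly in time. Finally, we construct a three-agent network on which the usual filter has constant covariance and unbounded mean-square error for every sufficiently small $\sigma>0$.
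\end{abstract}

\section{Introduction}
In a team of robots, those that see no landmarks must localize themselves through their neighbors. Information then circulates, and the errors become correlated in ways that no single robot can track. A useful filter must nevertheless report a valid bound on its error, and that bound must stay finite.

Covariance intersection (CI) \cite{julier} provides valid bounds in vector spaces, and it is an optimal bounding rule for two estimates \cite{reinhardt}. Combined with the Kalman filter (KF), it gives distributed filters with bounded covariance \cite{battistelli,chang}. Poses, however, form a Lie group. The invariant extended KF \cite{barrau} makes the noise-free propagation of the logarithmic error linear, but its update is linear only to first order, and the stability theorem of \cite{barrau} is local and deterministic.

CI and related rules have been transferred to Lie groups through tangent coordinates \cite{liyang,xu,ge,xu26}. Li \emph{et al.} \cite{source} proposed the distributed invariant CI Kalman filter (DInCIKF) for inertial agents with relative pose measurements, and it was extended to object-level mapping in \cite{slam}. Their consistency and stability analysis truncates the Baker--Campbell--Hausdorff (BCH) formula. Gaussian noise eventually leaves every region where this truncation is accurate. It is therefore unclear whether the guarantees hold for the real error of this filter, or of any other.

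A separate line of work obtains global convergence by embedding the group in a vector space, for one vehicle \cite{batista,liu,berkane} or for orientations in a network \cite{leeahn}. Matrix-valued Kalman filters for attitude appear in \cite{choukroun}, and the exogenous KF \cite{xkf} linearizes around a globally convergent observer. We borrow these ideas. To our knowledge, they have not been shown to give valid second-moment bounds under unknown correlations, and the minimax fusion problem on $SO(3)$ has not been solved.

Our contributions are as follows.
\begin{enumerate}
\item We determine the exact minimax chordal risk of fusing attitude estimates under unknown correlations (Theorem~\ref{thm:minimax}). It shows that the CI lemma fails on $SO(3)$ for every fusion rule and every constant inflation, and that Gram matrices give a replacement that is optimal up to a constant.
\item We give a distributed filter on $SE_2(3)$ whose $5\times5$ matrices bound the true error with no small-error assumption (Theorem~\ref{thm:cons}). It is globally stable under intermittent communication, subject to Assumption~\ref{a2} (Theorem~\ref{thm:stab}). The measurement model of \cite{source} places the noise \emph{between} the two poses, and this makes our error recursion exactly independent of the state.
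\item For Gaussian noise, we attain the covariance promised by the linearized DInCIKF up to a locally computed factor $1+O(\sigma)$, at all times (Theorem~\ref{thm:acc}). On a suitably tuned network, the usual update misses this covariance by an unbounded factor (Theorem~\ref{thm:div}).
\end{enumerate}

Section 2 collects preliminaries and Section 3 states the model. Section 4 solves the fusion problem. Sections 5 and 6 present and analyze the filter. Section 7 gives the divergent example, and Section 8 concludes. Longer proofs are in the Appendix.

\section{Preliminaries}
\subsection{Kalman Filter and Covariance Intersection}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|x\|_q=(\E|x|^q)^{1/q}$. Symmetric matrices are ordered by semidefiniteness.

\begin{definition}[Consistency]
For a random matrix $D$ and $q\ge2$, write $D\preceq_q\Pi$ if $\|Du\|_q^2\le u^\top\Pi u$ for every vector $u$.
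\end{definition}

For $q=2$ this is the Gram bound $\E[D^\top D]\le\Pi$. If moreover $D=e^\top$ is a row, it is the usual condition $\E[ee^\top]\le\Pi$. The consistency lemmas of CI and the KF take the following form.

\begin{lemma}\label{lem:ci}
(a) Let $D_l\preceq_q\Pi_l$ with $\Pi_l>0$, and let $\alpha_l\ge0$ sum to one. If $\Pi^{-1}=\sum_l\alpha_lH_l\Pi_l^{-1}H_l^\top>0$, then $\sum_l\alpha_lD_l\Pi_l^{-1}H_l^\top\Pi\preceq_q\Pi$, whatever the joint law of the $D_l$.

(b) If $D\preceq_q\Pi$, $\sqrt{q-1}\,D'\preceq_qS$ and $\E[D'\mid D]=0$, then $D+D'\preceq_q\Pi+S$.
\end{lemma}
\begin{proof}
(a) Put $w_l=\Pi_l^{-1}H_l^\top\Pi u$. The Minkowski and Cauchy--Schwarz inequalities give
$\|\sum_l\alpha_lD_lw_l\|_q^2\le\sum_l\alpha_lw_l^\top\Pi_lw_l=u^\top\Pi u$.

(b) This is the $2$-smoothness of $L^q$ \cite{pinelis}. The function $t\mapsto\|Du+tD'u\|_q^2$ has derivative zero at $0$. By H\"older's inequality its second derivative is at most $2(q-1)\|D'u\|_q^2$.
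\end{proof}

\subsection{Matrix Lie Group and Lie Algebra}
An element $X=(R,p,v)$ of $SE_2(3)$ and a vector $\xi=(\theta,\rho,\nu)\in\mathbb R^9$ are represented by
$$
X=\begin{bmatrix}R&p\ \ v\\0&I_2\end{bmatrix},\qquad
\xi^\wedge=\begin{bmatrix}\theta^\wedge&\rho\ \ \nu\\0&0_2\end{bmatrix},
$$
where $\theta^\wedge u=\theta\times u$. Then $\exp(\xi)=(e^{\theta^\wedge},\mathcal J(\theta)\rho,\mathcal J(\theta)\nu)$ with $\mathcal J(\theta)=\int_0^1e^{t\theta^\wedge}dt$. We fix a measurable logarithm with $|\theta|\le\pi$. On that range $\|\mathcal J^{-1}\|\le\pi/2$ and $|\theta|\le\pi\sin(|\theta|/2)$, so
\begin{equation}\label{eq:log}
|\log X|\le\tfrac\pi2\|X-I\|_F .
\end{equation}
The same notation is used on $SE(3)$. With $L=[I_4\ 0]^\top\in\mathbb R^{5\times4}$ and $J=[I_6\ 0]\in\mathbb R^{6\times9}$, the pose parts of $X$ and $\xi$ are $T=L^\top XL$ and $J\xi$.

Call a matrix \emph{flat} if all its rows after the third vanish. A group element acts on flat matrices from the left by its rotation alone. Hence
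\begin{equation}\label{eq:flat}
D\text{ flat}\quad\Longrightarrow\quad XD\text{ is flat and }|XDu|=|Du|\text{ for all }u.
\end{equation}
One consequence, proved in the Appendix, is a BCH estimate with no smallness condition.

\begin{lemma}\label{lem:bch}
On $SE(3)$ and $SE_2(3)$, for all $a,b,c$,
$$|\log(\exp a\,\exp b\,\exp c)-(a+b+c)|\le6(|a|+|b|+|c|)^2.$$
\end{lemma}

\section{Problem Formulation}
\subsection{System Kinematics and Measurement Model}
Agent $i\in\{1,\dots,n\}$ has state $X_i(k)\in SE_2(3)$ and pose $T_i(k)$. The trajectories are arbitrary. Let $\Delta t$ be the sampling interval and $g$ the gravity vector. With $\mathsf e_l$ the coordinate vectors, put
$$
F=I_5+\Delta t\,\mathsf e_5\mathsf e_4^\top,\qquad \Gamma=(I,\tfrac12g\Delta t^2,g\Delta t),\qquad B=F\Gamma^{-1}.
$$
One step of free fall is $U(X)=B^{-1}XF=(R,\;p+v\Delta t+\frac12g\Delta t^2,\;v+g\Delta t)$; compare \cite{brossard}. We have $B^{-1}D=D$ for flat $D$, and
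$$
B^{-1}\exp(\xi)B=\exp(A\xi),\qquad
A=\begin{bmatrix}I&0&0\\ \frac12g^\wedge\Delta t^2&I&I\Delta t\\ g^\wedge\Delta t&0&I\end{bmatrix}.
$$
The IMU increment, the relative measurement from a neighbor $j$, and the measurement of a landmark with known pose $T_f$ are
\begin{equation}\label{eq:model}
Z_i=U(X_i(k))^{-1}N_iX_i(k+1),\qquad Z_{ij}=T_j^{-1}N_{ij}T_i,\qquad Z_{if}=T_i^{-1}N_{if}T_f,
\end{equation}
where $N_\bullet=\exp(n_\bullet(k))$ for each subscript $\bullet$. The last two are the models of \cite{source}. The first is the group form of its discrete error model with constant process covariance. IMU biases are not modeled. We omit $k$ when it is clear.

\subsection{Communication Network}
At time $k$, agent $i$ hears the agents in $\mathcal N_i(k)$ and makes at most one landmark measurement. The augmented graph has an edge $j\to i$ for $j\in\mathcal N_i(k)$, and an edge $f\to i$ when a landmark is measured. The weights $\alpha_{ij}(k)\ge0$, $j\in\mathcal N_i(k)\cup\{i\}$, sum to one, and $\alpha_{ii}(k)>0$.

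\begin{assumption}\label{a1}
The graphs and weights are deterministic. The noises $n_\bullet(k)$ are mutually independent and independent of the initial errors. Their laws are known, constant in time, and have finite second moments.
\end{assumption}

Write $\bar N_\bullet=\E N_\bullet$ for the matrix mean, which can be computed offline.

\begin{assumption}\label{a2}
The union of any $\tau$ consecutive augmented graphs contains a spanning tree rooted at $f$. All weights are at least some $\alpha>0$. Each $\bar N_{if}$ is invertible.
\end{assumption}

The last condition holds whenever the rotational part $\theta$ of $n_{if}$ has $\E|\theta|^2<2$, because $u^\top e^{\theta^\wedge}u\ge1-|\theta|^2/2$ for unit $u$. The analysis in \cite{source} takes a fixed graph and also uses a positive lower bound on the weights.

\subsection{The DInCIKF and Its Linearization}
Bars, breves and hats on filter variables mark values after propagation, CI and the KF update. Sums over $j$ run over $\mathcal N_i(k)$, and landmark terms are dropped when no landmark is measured. For zero-mean noises with covariances $Q_i,R_{ij},R_{if}>0$, the DInCIKF computes
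\begin{equation}\label{eq:P}
\begin{aligned}
\tilde R_{ij}&=R_{ij}+J\bar P_jJ^\top,&
\breve P_i^{-1}&=\alpha_{ii}\bar P_i^{-1}+\textstyle\sum_j\alpha_{ij}J^\top\tilde R_{ij}^{-1}J,\\
\hat P_i^{-1}&=\breve P_i^{-1}+J^\top R_{if}^{-1}J,\quad&
\bar P_i(k+1)&=A\hat P_iA^\top+Q_i.
\end{aligned}
\end{equation}
With $K_{ij}=\alpha_{ij}\breve P_iJ^\top\tilde R_{ij}^{-1}$ and $K_{if}=\hat P_iJ^\top R_{if}^{-1}$, its estimates are
\begin{equation}\label{eq:usual}
\begin{aligned}
\breve X_i&=\exp\big(\textstyle\sum_jK_{ij}\log(\bar T_jZ_{ij}\bar T_i^{-1})\big)\bar X_i,\\
\hat X_i&=\exp\big(K_{if}\log(T_fZ_{if}^{-1}\breve T_i^{-1})\big)\breve X_i,\qquad \bar X_i(k+1)=U(\hat X_i)Z_i.
\end{aligned}
\end{equation}
We sign the relative residual so that the update linearizes to CI. We also evaluate the landmark Jacobian at zero residual, whereas \cite{source} uses the current residual; see Section 7. Linearizing $\log(X_i\hat X_i^{-1})$ gives
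\begin{equation}\label{eq:lin}
\begin{aligned}
\breve e_i&=\alpha_{ii}\breve P_i\bar P_i^{-1}\bar e_i+\textstyle\sum_jK_{ij}(J\bar e_j-n_{ij}),\\
\hat e_i&=\hat P_i\breve P_i^{-1}\breve e_i+K_{if}n_{if},\qquad \bar e_i(k+1)=A\hat e_i-n_i.
\end{aligned}
\end{equation}
From a consistent start, Lemma~\ref{lem:ci} gives $\E[\hat e_i\hat e_i^\top]\le\hat P_i$, as in \cite{source}. \emph{We seek bounds of this kind for the true error, valid for all time.}

\section{Covariance Intersection on the Rotation Group}
We first ask what a single fusion step can achieve. Let the unit quaternion $x$ represent an unknown attitude $R$, and let $x_1,\dots,x_m$ represent estimates $R_1,\dots,R_m$. The chordal error of $x_i$ is $w_i=\im(xx_i^*)\in\mathbb R^3$. It is parallel to $\theta_i=\log(RR_i^\top)$, and
\begin{equation}\label{eq:chord}
2|w_i|\le|\theta_i|\le\pi|w_i|.
\end{equation}
Given $P_i>0$, call a joint law of $(x,x_1,\dots,x_m)$ \emph{admissible} if $\E[w_iw_i^\top]\le P_i$ for all $i$. A \emph{rule} is any measurable, possibly randomized, map from $(x_1,\dots,x_m)$ to a unit quaternion $\hat x$. Its \emph{risk} is the supremum over admissible laws of
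$$\E|\im(x\hat x^*)|^2=1-\E\langle x,\hat x\rangle^2.$$
Let $V$ be the infimum of the risk over all rules.

For $3\times3$ matrices $\Lambda,\Lambda_i\ge0$ and a unit vector $u$, define
$$h(\Lambda,u)=\tfrac12\big(\tr\Lambda-|(\tr(\Lambda)I-2\Lambda)u|\big),$$
$$
f_1=0,\quad f_2=\min_{|u|=1}\sum_ih(\Lambda_i,u),\quad f_3=\sum_i\big(\tr\Lambda_i-\lambda_{\max}(\Lambda_i)\big),\quad f_4=\sum_i\tr\Lambda_i.
$$

\begin{theorem}[Minimax fusion on $SO(3)$]\label{thm:minimax}
For all $m$ and all $P_i>0$, $V$ is the value of the convex program
\begin{equation}\label{eq:V}
V=\min_{\Lambda_1,\dots,\Lambda_m\ge0}\Big\{\sum_i\tr(\Lambda_iP_i)+c(\Lambda)\Big\},\qquad c(\Lambda)=\max_{1\le r\le4}\frac{r-1-f_r}{r}.
\end{equation}
The following rule attains $V$. Take a minimizer, and form the symmetric $4\times4$ matrix $M$ with
$$y^\top My=\sum_i\im(yx_i^*)^\top\Lambda_i\im(yx_i^*).$$
Let $y_1,\dots,y_4$ be orthonormal eigenvectors with eigenvalues $\lambda_1\le\dots\le\lambda_4$. Output $y_l$ with any probabilities $\pi_l\ge(1-c(\Lambda)-\lambda_l)_+$.
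\end{theorem}

The eigenvector $y_1$ is the matrix-weighted quaternion average of Markley \emph{et al.} \cite{markley}. The theorem identifies the weights and the randomization that make such averaging minimax.

\begin{proof}
For a subspace $\mathcal L\subseteq\mathbb R^4$, let $C(\mathcal L)$ be the imaginary $3\times3$ block of its orthogonal projector. A \emph{configuration of rank $r$} is a tuple $(\mathcal L,x_1,\dots,x_m)$ with $\dim\mathcal L=r$. Put $C_i=C(\mathcal Lx_i^*)$.

\emph{Step 1: $f_r$ is the minimum of $\sum_i\tr(\Lambda_iC_i)$ over configurations of rank $r$.} This is clear for $r=1$ and $r=4$. For $r=3$, each $\mathcal Lx_i^*$ is an arbitrary hyperplane. So $C_i=I-a_ia_i^\top$ with arbitrary $|a_i|\le1$, which gives $f_3$.

For $r=2$, an orthonormal basis of $\mathcal L$ has the form $y,uy$ with $u$ a unit imaginary quaternion. Then $\mathcal Lx_i^*$ has basis $z_i,uz_i$, where $u$ is common and the unit quaternions $z_i=yx_i^*$ are arbitrary. Let $R(z)$ be the rotation of $z$, and put $W=\tr(\Lambda)I-2\Lambda$. Rodrigues' formula gives
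$$4\,\im(z)^\top\Lambda\im(z)=\tr\Lambda-\tr(WR(z)).$$
Since $R(uz)=(2uu^\top-I)R(z)$, adding this identity for $z$ and $uz$ gives
$$\tr\big(\Lambda\,C(\operatorname{span}\{z,uz\})\big)=\tfrac12\big(\tr\Lambda-u^\top R(z)Wu\big).$$
Its minimum over $z$ is $h(\Lambda,u)$, which gives $f_2$. Each $f_r$ is thus concave, and $c$ is convex.

\emph{Step 2: upper bound.} Fix any $\Lambda$ and write $c=c(\Lambda)$. Applying Step 1 to the span of $y_1,\dots,y_r$ gives $\lambda_1+\dots+\lambda_r\ge f_r\ge r(1-c)-1$ for each $r$. Hence $\sum_l(1-c-\lambda_l)_+\le1$, and the probabilities $\pi_l$ exist. Given $x,x_1,\dots,x_m$, the expected loss is
$$\sum_l(1-\pi_l)\langle x,y_l\rangle^2\le c+x^\top Mx=c+\sum_iw_i^\top\Lambda_iw_i.$$
So the risk is at most $c+\sum_i\tr(\Lambda_iP_i)$.

\emph{Step 3: lower bound.} Given a configuration of rank $r$, draw $x$ uniformly from the unit sphere of $\mathcal L$. Then $\E[w_iw_i^\top]=C_i/r$. Every rule has expected loss at least $1-1/r$, even if it is told $\mathcal L$.

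Let $\mathcal K$ be the convex hull of the points $(1-1/r,C_1/r,\dots,C_m/r)$ over all configurations. It is compact. Mixing configurations shows that
$$V\ge\max\{\ell:(\ell,S_1,\dots,S_m)\in\mathcal K,\ S_i\le P_i\text{ for all }i\}.$$
The origin belongs to $\mathcal K$ and is strictly feasible. By Lagrange duality, this maximum equals the attained minimum over $\Lambda_i\ge0$ of
$$\sum_i\tr(\Lambda_iP_i)+\max_{\mathcal K}\Big(\ell-\sum_i\tr(\Lambda_iS_i)\Big).$$
By Step 1 the inner maximum is $c(\Lambda)$.
\end{proof}

\begin{corollary}[The CI bound is unattainable]\label{cor:no}
Let $0<\delta\le\epsilon\le1/3$ and $P_i=\epsilon(I-u_iu_i^\top)+\delta u_iu_i^\top$, for any number of arbitrary unit vectors $u_i$. Then $2\epsilon\le V\le2\epsilon+\delta$. For three orthogonal $u_i$ and equal weights, Euclidean CI reports a trace of at most $9\delta$.
\end{corollary}
\begin{proof}
The objective in \eqref{eq:V} is at least $\epsilon f_3+(2-f_3)_+/3\ge2\epsilon$. Keeping $x_1$ has risk at most $2\epsilon+\delta$. In the last case $\frac13\sum_iP_i^{-1}\ge I/(3\delta)$.
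\end{proof}

A bad law is easy to describe. With probability $1-3\epsilon$ all estimates are exact. Otherwise $R$ is a half-turn about a uniformly random axis, and $R_i$ is the half-turn about $u_i$. The logarithmic errors have mean zero. By \eqref{eq:chord}, the CI lemma therefore fails for unbiased logarithmic errors, for every rule and every constant inflation, however small the covariances are.

The remedy is to intersect Gram matrices. For $D_i=R_i^\top-R^\top$ we have
\begin{equation}\label{eq:gram}
D_i^\top D_i=4(|w_i|^2I-w_iw_i^\top),\qquad\text{so}\qquad D_i\preceq_24G_i,\quad G_i=\tr(P_i)I-P_i.
\end{equation}
Let $\Omega=\sum_i\alpha_iG_i^{-1}$, with CI weights chosen to maximize $\omega=\tr\Omega-\lambda_{\max}(\Omega)$. The \emph{Gram rule} forms $Y=\sum_i\alpha_iR_i^\top G_i^{-1}\Omega^{-1}$ and returns a rotation $\hat R$ minimizing $\|(\hat R^\top-Y)\Omega^{1/2}\|_F$.

\begin{corollary}[The Gram rule is minimax up to a constant]\label{cor:gram}
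For all $m$ and $P_i>0$, the Gram rule has risk at most $\min\{1,12/\omega\}$, and $V\ge\min\{1/2,1/(6\omega)\}$. In particular, its risk is at most $72V$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:ci}(a) gives $\E\|(Y-R^\top)\Omega^{1/2}\|_F^2\le12$. Projection at most doubles this norm. By the identity in \eqref{eq:gram}, $\|(\hat R^\top-R^\top)\Omega^{1/2}\|_F^2$ is at least $4\omega$ times the loss. This proves the upper bound.

Put $\Theta_i=\tr(G_i^{-1})I-G_i^{-1}>0$, so that $\omega=\max_\alpha\lambda_{\min}(\sum_i\alpha_i\Theta_i)$. By the minimax theorem, some $\varrho\ge0$ of trace one has $\tr(\varrho\Theta_i)\le\omega$ for all $i$. A leading unit eigenvector $u$ of $\varrho$ then has $u^\top\Theta_iu\le3\omega$.

Work in a basis where $P_i^{-1}=\diag(l_1,l_2,l_3)$, and let $t=l_1+l_2+l_3$. Using $t-s\le(t^2-s^2)/t$ for $0\le s\le t$,
$$
h(P_i^{-1},u)\le2\sum_au_a^2\frac{l_a(t-l_a)}t\le2\sum_au_a^2\sum_{b\ne a}\frac{l_al_b}{l_a+l_b}=2u^\top\Theta_iu\le6\omega.
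$$
Step 1 above now gives a rank-two configuration with $\tr(P_i^{-1}C_i)\le6\omega$, hence $C_i\le6\omega P_i$, for all $i$. Use it with probability $\min\{1,1/(3\omega)\}$, and use exact estimates otherwise. This law is admissible, and every rule has expected loss at least half that probability.
\end{proof}

\section{Distributed Filter based on Gram Covariance Intersection}
Agent $i$ keeps an estimate $Y_i$ of $X_i^{-1}$ and a $5\times5$ matrix $\Pi_i>0$. The last two rows of $Y_i$ are $[0\ I_2]$, but its upper left block need not be a rotation. Its error is the flat matrix
$$E_i=X_iY_i-I.$$
For each noise choose $S_\bullet>0$ with $N_\bullet-\bar N_\bullet\preceq_2S_\bullet$. The filter starts from $\bar Y_i(0)=\bar X_i(0)^{-1}$ and some $\bar\Pi_i(0)>0$.

Measurements will multiply $Y_i$ from the left, where they preserve Gram matrices by \eqref{eq:flat}. Gains will multiply from the right, where they commute with the action of the unknown state.

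\subsection{Local Propagation}
The agent applies the inverse IMU increment and replaces the noise by its mean:
\begin{equation}\label{eq:prop}
\bar Y_i(k+1)=Z_i^{-1}F^{-1}\hat Y_iB\bar N_i,\qquad
\bar\Pi_i(k+1)=(B\bar N_i)^\top\hat\Pi_iB\bar N_i+S_i.
\end{equation}

\subsection{Covariance Intersection to Fuse Relative Measurements}
Neighbor $j$ sends the $4\times4$ matrices
$$
Y_{ij}=Z_{ij}^{-1}L^\top\bar Y_jL\bar N_{ij},\qquad \tilde S_{ij}=(L\bar N_{ij})^\top\bar\Pi_jL\bar N_{ij}+S_{ij}.
$$
As in the DInCIKF, only prior pose information is sent, once per step. Agent $i$ computes
\begin{equation}\label{eq:gci}
\begin{aligned}
\breve\Pi_i^{-1}&=\alpha_{ii}\bar\Pi_i^{-1}+\textstyle\sum_j\alpha_{ij}L\tilde S_{ij}^{-1}L^\top,\\
\breve Y_i&=\bar Y_i+\textstyle\sum_j\alpha_{ij}(LY_{ij}-\bar Y_iL)\tilde S_{ij}^{-1}L^\top\breve\Pi_i.
\end{aligned}
\end{equation}

\subsection{Kalman Update to Fuse Environmental Measurements}
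With $H_i=L\bar N_{if}$,
\begin{equation}\label{eq:gkf}
\hat\Pi_i^{-1}=\breve\Pi_i^{-1}+H_iS_{if}^{-1}H_i^\top,\qquad
\hat Y_i=\breve Y_i+(LZ_{if}T_f^{-1}-\breve Y_iH_i)S_{if}^{-1}H_i^\top\hat\Pi_i.
\end{equation}
To read a state from $Y$, replace its upper left block by a nearest rotation in Frobenius norm and invert the result. Call this $\pr(Y)\in SE_2(3)$.

The \emph{Gram filter} repeats \eqref{eq:gci}, \eqref{eq:gkf} and \eqref{eq:prop}, and outputs $\pr(\hat Y_i)$. The projection is never fed back.

\subsection{Second Stage for Gaussian Noise}
By Corollary~\ref{cor:no}, second moments alone cannot justify \eqref{eq:P}. Higher moments can. Following the cascade idea of \cite{xkf}, we run the gains of \eqref{eq:P} around the reference $\check X_i=\pr(\bar Y_i)$, whose pose is $\check T_i$. Define
$$
d_i=\log\big(U(\check X_i(k))Z_i\check X_i(k+1)^{-1}\big),\quad
y_{ij}=\log(\check T_jZ_{ij}\check T_i^{-1}),\quad
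y_{if}=\log(T_fZ_{if}^{-1}\check T_i^{-1}).
$$
Starting from $\bar z_i(0)=0\in\mathbb R^9$, compute
\begin{equation}\label{eq:z}
\begin{aligned}
\breve z_i&=\bar z_i+\textstyle\sum_jK_{ij}(y_{ij}+J\bar z_j-J\bar z_i),\\
\hat z_i&=\breve z_i+K_{if}(y_{if}-J\breve z_i),\qquad \bar z_i(k+1)=A\hat z_i+d_i.
\end{aligned}
\end{equation}
The output is $X_i^\star=\exp(\hat z_i)\check X_i$. Both stages use the same weights and share one message of fixed size per link and step.

\section{Theoretical Analysis}
\subsection{Consistency Analysis}
\begin{theorem}[Exact consistency]\label{thm:cons}
Let Assumption~\ref{a1} hold and let $q\ge2$. Suppose that $\bar E_i(0)\preceq_q\bar\Pi_i(0)$ for all $i$, and that $\sqrt{q-1}(N_\bullet-\bar N_\bullet)\preceq_qS_\bullet$ for every noise. Then, for all $i$ and $k$,
$$
\hat E_i(k)\preceq_q\hat\Pi_i(k),\qquad
\big\|\log\big(X_i\pr(\hat Y_i)^{-1}\big)\big\|_q^2\le\pi^2\tr\hat\Pi_i(k).
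$$
The same holds for the priors. For $q=2$ the condition on the noises holds by construction, and $\E[\hat E_i^\top\hat E_i]\le\hat\Pi_i$.
\end{theorem}
\begin{proof}
By \eqref{eq:model}, we have $X_i(k+1)Z_i^{-1}=N_i^{-1}B^{-1}X_i(k)F$, $T_iZ_{ij}^{-1}=N_{ij}^{-1}T_j$ and $T_iZ_{if}T_f^{-1}=N_{if}$. Also $X_iL=LT_i$. Put $E_{ij}=T_iY_{ij}-I$. Substitution in \eqref{eq:prop}--\eqref{eq:gkf} gives the exact identities
\begin{align}
E_{ij}&=N_{ij}^{-1}\big[L^\top\bar E_jL\bar N_{ij}+(\bar N_{ij}-N_{ij})\big],\label{eq:E1}\\
\breve E_i&=\big[\alpha_{ii}\bar E_i\bar\Pi_i^{-1}+\textstyle\sum_j\alpha_{ij}LE_{ij}\tilde S_{ij}^{-1}L^\top\big]\breve\Pi_i,\label{eq:E2}\\
\hat E_i&=\big[\breve E_i\breve\Pi_i^{-1}+L(N_{if}-\bar N_{if})S_{if}^{-1}H_i^\top\big]\hat\Pi_i,\label{eq:E3}\\
\bar E_i(k+1)&=N_i^{-1}\big[\hat E_iB\bar N_i+(\bar N_i-N_i)\big].\label{eq:E4}
\end{align}
The states have disappeared. So in each of \eqref{eq:E1}, \eqref{eq:E3} and \eqref{eq:E4}, the second summand is centered and independent of the first. The brackets are flat, so the factors $N^{-1}$ have no effect on $\preceq_q$, by \eqref{eq:flat}.

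Assume that $\bar E_i\preceq_q\bar\Pi_i$ for all $i$ at time $k$. Lemma~\ref{lem:ci}(b) and \eqref{eq:E1} give $E_{ij}\preceq_q\tilde S_{ij}$. Lemma~\ref{lem:ci}(a) and \eqref{eq:E2} give $\breve E_i\preceq_q\breve\Pi_i$. Lemma~\ref{lem:ci}(b) and \eqref{eq:E3} give
$$\hat E_i\preceq_q\hat\Pi_i(\breve\Pi_i^{-1}+H_iS_{if}^{-1}H_i^\top)\hat\Pi_i=\hat\Pi_i.$$
Applying it to \eqref{eq:E4} completes the induction.

Finally, \eqref{eq:flat} and the nearest-point property give $\|X\pr(Y)^{-1}-I\|_F\le2\|XY-I\|_F$. By \eqref{eq:log}, the logarithmic error has length at most $\pi\|E\|_F$. The squared $L^q$ norm of $\|E\|_F$ is at most $\sum_l\|E\mathsf e_l\|_q^2\le\tr\Pi$.
\end{proof}

\subsection{Stability Analysis}
\begin{theorem}[Global stability]\label{thm:stab}
Let Assumptions~\ref{a1} and~\ref{a2} hold. There is a constant $C$, independent of the trajectories and the initialization, such that $\hat\Pi_i(k)\le CI$ for all $i$ and $k\ge n(n+1)\tau$. For any initial errors with finite second moments, consistent or not, there are $c\ge0$ and $\gamma<1$ with
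$$\E[\hat E_i(k)^\top\hat E_i(k)]\le(1+c\gamma^k)\hat\Pi_i(k).$$
In particular, $\limsup_k\E|\log(X_i\pr(\hat Y_i)^{-1})|^2\le5\pi^2C$.
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:bound} in the Appendix. It implies that the $\bar\Pi_i(k)$ are bounded. So $\bar\Pi_i(k)-S_i\le\gamma\bar\Pi_i(k)$ for some $\gamma\in(0,1)$ and all $i,k$.

Suppose that $\bar E_i(k)\preceq_2(1+c_k)\bar\Pi_i(k)$ for all $i$, with $c_k\ge0$. This holds at $k=0$ for some $c_0$. The proof of Theorem~\ref{thm:cons}, with every bound multiplied by $1+c_k$, gives $\hat E_i\preceq_2(1+c_k)\hat\Pi_i$. Then \eqref{eq:E4} gives
$$\bar E_i(k+1)\preceq_2(1+c_k)\big(\bar\Pi_i(k+1)-S_i\big)+S_i\le(1+\gamma c_k)\bar\Pi_i(k+1).$$
So we may take $c_{k+1}=\gamma c_k$. The last claim follows as in Theorem~\ref{thm:cons}.
\end{proof}

\begin{remark}[Body-frame IMU noise]
Suppose instead that $Z_i=N_iU^{-1}X_i(k+1)$, where $U=U(X_i(k))$, along bounded deterministic trajectories. Propagate by $\bar Y_i(k+1)=Z_i^{-1}\bar N_iF^{-1}\hat Y_iB$ and $\bar\Pi_i(k+1)=B^\top\hat\Pi_iB+S_i$. Then \eqref{eq:E4} becomes
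$$\bar E_i(k+1)=UN_i^{-1}\big[\bar N_iU^{-1}\hat E_iB+(\bar N_i-N_i)U^{-1}\big].$$
The mean $\bar N_i$ does not lengthen flat vectors. Theorems~\ref{thm:cons} and~\ref{thm:stab} therefore hold with the same proofs, if the condition on $S_i$ is imposed on $(N_i-\bar N_i)U^{-1}$ for all $k$.
\end{remark}

\subsection{Accuracy Analysis}
Now let the noises be centered Gaussian. Let $X_i(0)\bar X_i(0)^{-1}=\exp(\xi_i^0)$, where the $\xi_i^0$ are centered and jointly Gaussian with covariances at most $\bar P_i(0)$. Let $Q_i,R_{ij},R_{if},\bar P_i(0)$ be $\sigma^2$ times fixed positive definite matrices, with $0<\sigma\le1$ and $\tr R_{if}\le\sigma^2$.

In the first stage, take $\bar\Pi_i(0)=4\tr(\bar P_i(0))I$, and take $S_\bullet=112\tr(\Sigma)I$ for a noise of covariance $\Sigma$.

\begin{theorem}[The linearized covariance is attainable]\label{thm:acc}
In this setting, under Assumptions~\ref{a1} and~\ref{a2}, the true error $\xi_i^\star=\log(X_i(X_i^\star)^{-1})$ satisfies
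$$
\E[\xi_i^\star(k)\xi_i^\star(k)^\top]\le(1+\varepsilon_i(k))^2\hat P_i(k)\qquad\text{for all }i,k,
$$
where $\hat P_i$ is given by \eqref{eq:P}. The number $\varepsilon_i(k)$ is computed locally by \eqref{eq:s}--\eqref{eq:eps}, and $\varepsilon_i(k)\le C\sigma$. Moreover, $\|\xi_i^\star(k)-\hat e_i(k)\|_2\le C\sigma^2$, where $\hat e_i$ solves \eqref{eq:lin} from $\bar e_i(0)=\xi_i^0$. The constant $C$ depends on the network and the model, but not on $k$, $\sigma$ or the trajectories.
\end{theorem}
\begin{proof}
\emph{The reference.} A centered Gaussian vector $a$ of covariance $\Sigma$ has $\|a\|_8\le2\sqrt{\tr\Sigma}$. By \eqref{eq:flat}, $|(\exp(a)-I)u|\le|a^\wedge u|\le|a||u|$. Our choices therefore satisfy Theorem~\ref{thm:cons} with $q=8$. Put $\zeta_i(0)=\xi_i^0$, and $\zeta_i(k)=\log(X_i\check X_i^{-1})$ for $k\ge1$. Then
$$\|\zeta_i(k)\|_8\le\mu_i(k):=\pi\sqrt{\tr\bar\Pi_i(k)}.$$

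\emph{The remainders.} By \eqref{eq:model}, $d_i$ is the logarithm of $\exp(-A\zeta_i(k))\exp(n_i)\exp(\zeta_i(k+1))$, and similarly for $y_{ij}$ and $y_{if}$. Write
$$
d_i=\zeta_i(k+1)-A\zeta_i+n_i+b_i,\quad
y_{ij}=J\zeta_i-J\zeta_j+n_{ij}+b_{ij},\quad
y_{if}=J\zeta_i-n_{if}-b_{if}.
$$
Lemma~\ref{lem:bch} gives $\|b_\bullet\|_4\le\beta_\bullet$, where
\begin{gather*}
\beta_i=6\big(\|A\|\mu_i(k)+\mu_i(k+1)+2\sqrt{\tr Q_i}\big)^2,\\
\beta_{ij}=6\big(\mu_i+\mu_j+2\sqrt{\tr R_{ij}}\big)^2,\qquad
\beta_{if}=6\big(\mu_i+2\sqrt{\tr R_{if}}\big)^2.
\end{gather*}
By \eqref{eq:z}, the differences $\zeta_i-z_i$ solve \eqref{eq:lin} with $n_\bullet+b_\bullet$ in place of $n_\bullet$. Hence $\zeta_i-z_i=e_i+r_i$, where $r_i$ solves \eqref{eq:lin} with inputs $b_\bullet$ and zero initial value.

Starting from $\bar s_i(0)=0$, define
\begin{equation}\label{eq:s}
\begin{aligned}
\hat s_i&=\max\Big\{\bar s_i,\ \max_j\big(\bar s_j+\beta_{ij}\|R_{ij}^{-1/2}\|\big)\Big\}+\beta_{if}\|R_{if}^{-1/2}\|,\\
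\bar s_i(k+1)&=\|\bar P_i(k+1)^{-1/2}A\hat P_i^{1/2}\|\,\hat s_i+\beta_i\|Q_i^{-1/2}\|.
\end{aligned}
\end{equation}
We claim that $\bar r_i^\top\preceq_4\bar s_i^2\bar P_i$ and $\hat r_i^\top\preceq_4\hat s_i^2\hat P_i$, by induction. Minkowski's inequality gives
$$(J\bar r_j-b_{ij})^\top\preceq_4\big(\bar s_j+\beta_{ij}\|R_{ij}^{-1/2}\|\big)^2\tilde R_{ij}.$$
Lemma~\ref{lem:ci}(a) then bounds the CI step by the maximum in \eqref{eq:s}. The KF step follows from Minkowski's inequality, $\hat P_i\breve P_i^{-1}\hat P_i\le\hat P_i$ and $K_{if}R_{if}K_{if}^\top\le\hat P_i$. Propagation follows likewise from $Q_i\le\bar P_i(k+1)$. No independence is used.

\emph{The output.} Since $\hat e_i$ is Gaussian with covariance at most $\hat P_i$, we have $\|\zeta_i-\hat z_i\|_4\le(2+\hat s_i)(\tr\hat P_i)^{1/2}$. Lemma~\ref{lem:bch}, applied to $\exp(\zeta_i)\exp(-\hat z_i)$, gives
$$|\xi_i^\star-\hat e_i-\hat r_i|\le6\big(2|\zeta_i|+|\zeta_i-\hat z_i|\big)^2.$$
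Thus $(\xi_i^\star-\hat e_i)^\top\preceq_2\varepsilon_i^2\hat P_i$, where
\begin{equation}\label{eq:eps}
\varepsilon_i=\hat s_i+6\|\hat P_i^{-1/2}\|\Big(2\mu_i+(2+\hat s_i)\sqrt{\tr\hat P_i}\Big)^2.
\end{equation}
Adding $\hat e_i$ proves the matrix inequality.

\emph{Uniformity.} The matrices $\bar N_\bullet$ and $\bar N_{if}^{-1}$ are bounded uniformly for $\sigma\le1$. Lemma~\ref{lem:bound}, applied to $\Pi_i/\sigma^2$ and $P_i/\sigma^2$, bounds these uniformly in $k$ and $\sigma$. By \eqref{eq:P}, $\hat P_i/\sigma^2$ is also uniformly positive definite. Hence $\mu_i=O(\sigma)$, and the additive terms in \eqref{eq:s} are $O(\sigma)$. The square of the coefficient of $\hat s_i$ in \eqref{eq:s} is at most $1-\lambda_{\min}(Q_i)/\|\bar P_i(k+1)\|$, which is uniformly below one. Therefore $\max_i\hat s_i=O(\sigma)$ and $\varepsilon_i=O(\sigma)$, uniformly in $k$.
\end{proof}

\section{A Divergent Example}
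One might hope that the usual update \eqref{eq:usual} also satisfies Theorem~\ref{thm:acc}. It does not. We use the weights adopted in \cite{source} from \cite{niehsen}, namely $\alpha_{ii}\propto1/\tr\bar P_i$ and $\alpha_{ij}\propto1/\tr\tilde R_{ij}$.

Agent 3 sees a landmark at every step and hears nobody. Agents 1 and 2 see no landmarks. Each of them hears agent 3 and the other at every step.

\begin{theorem}[Divergence of the usual update]\label{thm:div}
For any $g$ and all sufficiently small $\Delta t$, there are positive definite noise and initial covariances for this network with the following properties. Scale them by $\sigma^2$, and let the noises and initial errors be independent centered Gaussians with these covariances.
\begin{enumerate}
\item The covariances \eqref{eq:P} and the weights are constant in time, and the hypotheses of Theorem~\ref{thm:acc} hold for $\sigma\le1$.
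\item For every $s>0$ there is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, the estimates \eqref{eq:usual} satisfy
$$\sum_i\E\big|\log(X_i(k)\hat X_i(k)^{-1})\big|^s\to\infty\qquad(k\to\infty).$$
\end{enumerate}
\end{theorem}

The proof is in the Appendix. The three attitude errors can lock into a loop that winds around $SO(3)$. Such states are familiar from consensus on manifolds \cite{sarlette}. Here they rotate the position corrections by about $60^\circ$, which destabilizes the position--velocity loop.

The covariances are specially tuned, and the moments diverge through rare events. The proof also works if agent 3 is exact, that is, if $Q_3=\bar P_3(0)=0$. Its landmark gain then vanishes, so in that case the example also covers the residual-dependent Jacobian of \cite{source}.

\section{Conclusion and Future Work}
On $SO(3)$, second-moment bounds do not support the Euclidean CI formula, and Theorem~\ref{thm:minimax} gives the best chordal risk that they do support. Gram matrices achieve this risk up to a constant, and they propagate exactly through inertial motion and relative pose measurements. This yields a consistent and globally stable distributed filter. Under Gaussian noise, a second stage attains the linearized covariance for all time.

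We have not treated IMU biases, graphs that depend on the estimation errors, or the growth of the constants with the network size. The exact minimax fusion rule on $SE(3)$ is also left open.

\section{Appendix: Technical Support for the Proofs}
\subsection{Supporting Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:bch}]
Put $D_a=\exp a-I$ and $a'=\|a^\wedge\|_F\le\sqrt2|a|$, and likewise for $b,c$. Taylor's formula with integral remainder and \eqref{eq:flat} give $\|D_a\|_F\le a'$ and $\|D_a-a^\wedge\|_F\le a'^2/2$.

Let $\eta$ be the product and $s=|a|+|b|+|c|$. From $\eta-I=D_a+\exp(a)D_b+\exp(a)\exp(b)D_c$ we get $\|\eta-I\|_F\le\sqrt2s$ and
$$\|\eta-I-(a+b+c)^\wedge\|_F\le\tfrac12(a'^2+b'^2+c'^2)+a'b'+(a'+b')c'\le s^2.$$
For $\xi=\log\eta$, \eqref{eq:log} gives $\|\eta-I-\xi^\wedge\|_F\le|\xi|^2\le\pi^2s^2/2$. Subtract, and use $1+\pi^2/2<6$.
\end{proof}

The recursions for $P_i$ and $\Pi_i$ both have the form
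\begin{align*}
\bar\Sigma_i(k+1)&=A_i\hat\Sigma_iA_i^\top+W_i,\\
\hat\Sigma_i^{-1}&=\alpha_{ii}\bar\Sigma_i^{-1}+\sum_j\alpha_{ij}\mathsf C^\top(M_{ij}\mathsf C\bar\Sigma_j\mathsf C^\top M_{ij}^\top+W_{ij})^{-1}\mathsf C+\mathsf C^\top M_{if}^\top W_{if}^{-1}M_{if}\mathsf C,
\end{align*}
with $W_\bullet>0$. For $P_i$, we have $(A_i,\mathsf C,M_\bullet)=(A,J,I)$ and $A^m(0,0,\nu)=(0,m\Delta t\,\nu,\nu)$. For $\Pi_i$, we have $(A_i,\mathsf C,M_\bullet)=((B\bar N_i)^\top,L^\top,\bar N_\bullet^\top)$ and $A_i^m\mathsf e_5=\mathsf e_5+m\Delta t\,\mathsf e_4$. In both cases $A_i^m\ker\mathsf C$ does not depend on the noise, and
\begin{equation}\label{eq:obs}
\ker\mathsf C\cap A_i^m\ker\mathsf C=\{0\}\qquad(m\ge1).
\end{equation}

\begin{lemma}\label{lem:bound}
Under Assumption~\ref{a2}, $\hat\Sigma_i(k)\le CI$ for $k\ge k_0=n(n+1)\tau$. The constant depends only on $n,\tau,\alpha,\Delta t$ and on upper bounds for the norms of $A_i,W_\bullet,M_{ij},M_{if}^{-1}$. For $k<k_0$ there is a bound that depends also on $\max_i\|\bar\Sigma_i(0)\|$.
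\end{lemma}
\begin{proof}
Below, ``bounded'' and the constants $c_l$ refer only to the quantities listed for $C$. Since $\hat\Sigma_i\le\bar\Sigma_i/\alpha$,
\begin{equation}\label{eq:coast}
\bar\Sigma_i(k+m)\le\alpha^{-m}A_i^m\hat\Sigma_i(k)(A_i^m)^\top+c_1I\qquad(1\le m\le k_0).
\end{equation}
This proves the last claim. It also shows that a bounded posterior keeps that agent's priors and posteriors bounded for the next $k_0$ steps.

Say that agent $i$ is \emph{informed} at time $k$ if it measures a landmark or hears a neighbor with bounded prior. Then $\hat\Sigma_i^{-1}\ge\alpha\bar\Sigma_i^{-1}+\mathsf C^\top\mathsf C/c_2$.

Suppose that $i$ is informed at times $k$ and $k+m$, with $1\le m\le k_0$. Let $V_m$ be the orthogonal projector onto $A_i^m\ker\mathsf C$. The first time gives $\mathsf C\hat\Sigma_i(k)\mathsf C^\top\le c_2I$. Hence $\hat\Sigma_i(k)\le2c_2I+tV_0$ for some $t$, which may be large. By \eqref{eq:coast}, $\bar\Sigma_i(k+m)\le c_3I+t'V_m$ for some $t'$. Whatever $t'$ is,
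$$\hat\Sigma_i(k+m)^{-1}\ge\frac\alpha{c_3}(I-V_m)+\frac1{c_2}\mathsf C^\top\mathsf C.$$
The right side is positive definite by \eqref{eq:obs}. So $\hat\Sigma_i(k+m)$ is bounded.

Split any $k_0$ consecutive times into $n$ blocks, each made of $n+1$ windows of length $\tau$. Let $\mathcal S$ be the set of agents shown to be bounded in earlier blocks, initially empty. If $\mathcal S$ misses an agent, every window contains an edge from $\mathcal S\cup\{f\}$ to an agent outside $\mathcal S$. So some such agent is informed twice in the block and joins $\mathcal S$. At the end of the last block, all agents are bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}
\emph{Step 1: the covariances.} Measure positions in units of $\Delta t^{3/2}$ and velocities in units of $\Delta t^{1/2}$. This is an automorphism of $SE_2(3)$. It replaces $\Delta t$ by $1$ and $g$ by $g\sqrt{\Delta t}$. As $\Delta t\to0$, $A$ tends to $\diag(I,A_0\otimes I)$, where $A_0=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. The traces defining the weights, taken in the original units, tend to the traces of the attitude blocks.

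The pair $(\sqrt3A_0,\mathsf e_1^\top)$ is observable. So its Riccati equation has a $2\times2$ solution $\Sigma>0$:
$$\Sigma=A_0\Sigma'A_0^\top+I,\qquad \Sigma'=3(\Sigma^{-1}+\mathsf e_1\mathsf e_1^\top)^{-1}.$$
From $\det\Sigma>\det\Sigma'=9\det\Sigma/(1+\Sigma_{11})$ we get $\Sigma_{11}>8$. The gain $l=\Sigma'\mathsf e_1/3$ therefore has $l_1=\Sigma_{11}/(1+\Sigma_{11})>8/9$.

For $i=1,2$ and small $\epsilon>0$, prescribe
$$
\bar P_i=\diag(I,\Sigma\otimes I),\quad
\tilde R_{i3}=\diag((1-2\epsilon)I,I),\quad
\tilde R_{12}=\tilde R_{21}=\diag((1+\epsilon)I,\epsilon^{-1}I).
$$
These determine the weights and $\hat P_i$. Put $Q_i=\bar P_i-A\hat P_iA^\top$. As $\Delta t\to0$, the attitude block of $\hat P_i^{-1}$ tends to $I$ times
$$\frac{\sum r^{-2}}{\sum r^{-1}}\ge\frac3{\sum r}=\frac3{3-\epsilon}>1,$$
where $r$ runs over $1,1-2\epsilon,1+\epsilon$. The limit of $Q_i$ is block diagonal, and its translation block tends to $I$ as $\epsilon\to0$. So $Q_i>0$ if first $\epsilon$ and then $\Delta t$ are small.

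Give agent 3 noise so small that $\tr R_{3f}\le1$ and its stationary prior satisfies $J\bar P_3J^\top<\tilde R_{13}$. Start it at that prior. Finally put $R_{ij}=\tilde R_{ij}-J\bar P_jJ^\top>0$. Then \eqref{eq:P} is stationary. Scaling by $\sigma^2$ changes neither the weights nor the gains, which proves the first claim.

The gains of agents 1 and 2 are isotropic and do not couple attitude with translation. Let $a$ and $b$ be their attitude gains toward agent 3 and toward each other. As $\Delta t\to0$ and then $\epsilon\to0$, both tend to $1/3$. The corresponding translation gains tend to $l$ and $0$.

\emph{Step 2: the attitudes lock.} Write $\eta_i=X_i\bar X_i^{-1}=(O_i,p_i,v_i)$. The CI step multiplies $\eta_i$ on the right by
\begin{equation}\label{eq:errupd}
\exp\Big(-\sum_jK_{ij}\log(\eta_j^{-1}N_{ij}\eta_i)\Big),
\end{equation}
with pose parts understood inside the logarithm. Propagation maps an error $\eta$ to $N_i^{-1}B^{-1}\eta B$.

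Take zero noise and $\eta_3=I$. Then $(O_1,O_2)$ performs Riemannian gradient descent with unit step on
$$\Phi=\tfrac a2\big(d(I,O_1)^2+d(I,O_2)^2\big)+\tfrac b2d(O_1,O_2)^2,$$
where $d$ is the angular distance. Put $\varphi=2\pi b/(a+2b)$, which is close to $2\pi/3$, and let
$$\mathcal M=\{(e^{\varphi u^\wedge},e^{-\varphi u^\wedge}):|u|=1\}.$$

Near $\mathcal M$, $\Phi$ is smooth and the geodesic triangle $I,O_1,O_2$ is a noncontractible loop. Its perimeter is therefore at least $2\pi$. Under this constraint $\Phi$ is minimized by the side lengths $\varphi,\varphi,2\pi-2\varphi$. So $\mathcal M$ consists of local minima.

At a critical point near $\mathcal M$ we have $a\log O_1+b\log(O_2^\top O_1)=0$, so $O_1$ and $O_2$ share an axis. The equations for their angles are then linear and force the point to lie in $\mathcal M$.

Since $SO(3)$ has nonnegative curvature, the Hessian of $d^2/2$ is at most $1$ in one argument and at most $2$ in both. The Hessian of $\Phi$ is thus at most $a+2b<2$. So the descent step strictly decreases $\Phi$ near $\mathcal M$, except on $\mathcal M$. Small local sublevel sets of $\Phi$ are therefore arbitrarily small compact neighborhoods of $\mathcal M$ that are mapped into their interiors.

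The error map of agent 3 has a Schur stable linearization, that of a stationary KF. It has such neighborhoods of $I$ as well. Neither $\eta_3$ nor $(O_1,O_2)$ is affected by $x=(p_1,v_1,p_2,v_2)$. By continuity, $\mathcal M\times\{I\}$ has arbitrarily small neighborhoods $\mathcal U$ that $(O_1,O_2,\eta_3)$ cannot leave while all noises have norm at most some $\delta=\delta(\mathcal U)>0$.

\emph{Step 3: the translations are unstable.} By \eqref{eq:errupd} and the formula for $\exp$,
$$x(k+1)=\mathsf W_kx(k)+\mathsf w_k,$$
where $\mathsf W_k$ and $\mathsf w_k$ are continuous functions of $(O_1,O_2,\eta_3)\in\mathcal U$ and of the small noises. Let $\mathsf W(u)$ be the noise-free matrix at the point of $\mathcal M\times\{I\}$ with axis $u$. These matrices are orthogonally similar for different $u$.

Consider the limiting gains. On $\mathcal M$ the attitude correction is zero, so the CI step subtracts $l\otimes O_1\mathcal J(\varphi u)^{-1}p_1$ from $(p_1,v_1)$. Identify $u^\perp$ with $\mathbb C$. There $O_1\mathcal J(\varphi u)^{-1}$ is multiplication by
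$$\kappa=\frac{\varphi/2}{\sin(\varphi/2)}\,e^{\mathrm i\varphi/2}.$$
So $\mathsf W(u)$ has an invariant subspace on which it acts as $A_0(I-\kappa l\mathsf e_1^\top)$, with complex determinant $1-\kappa l_1$. This has modulus greater than one exactly when
$$l_1>\frac{2\sin\varphi}\varphi=\frac{3\sqrt3}{2\pi}\approx0.827.$$
That holds because $l_1>8/9$. By continuity, $\mathsf W(u)$ has spectral radius greater than one for small $\epsilon$ and $\Delta t$. Fix such values.

\emph{Step 4: the moments diverge.} Choose $\gamma>1$ below this spectral radius and different from the modulus of every eigenvalue. Put $\mathsf V=\mathsf W(u)/\gamma$. Let $\mathsf P_+$ and $\mathsf P_-$ be its spectral projectors outside and inside the unit circle, and define the quadratic form
$$
\Xi_u(x)=\sum_{m\ge1}|\mathsf V^{-m}\mathsf P_+x|^2-\sum_{m\ge0}|\mathsf V^m\mathsf P_-x|^2.
$$
The inverses are taken on the range of $\mathsf P_+$. This form is continuous in $u$ and takes positive values. It satisfies
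$$\Xi_u(\mathsf Vx)-\Xi_u(x)=|\mathsf P_+x|^2+|\mathsf P_-x|^2\ge\tfrac12|x|^2.$$

Let $u_k$ be the axis of $O_1(k)$, and put $h_k=\Xi_{u_k}(x(k))$. While the trajectory stays in $\mathcal U$ with noises at most $\delta$, $\mathsf w_k$ is bounded. Shrinking $\mathcal U$ and $\delta$ makes $\|\mathsf W_k-\mathsf W(u_k)\|$ and $|u_{k+1}-u_k|$ as small as we wish. Hence
$$h_{k+1}\ge\gamma^2h_k+\tfrac14|x(k)|^2-C,\qquad h_k\le C|x(k)|^2.$$
So there is $h_*>0$ such that $h_k\ge h_*$ implies $h_{k+1}\ge\gamma^2h_k$. None of these choices depends on $\sigma$.

The initial law has full support. So with some probability $p_\sigma>0$, the trajectory starts in $\mathcal U$ with $h_0\ge h_*$. Let $q_\sigma$ be the probability that all noises of one step have norm at most $\delta$. Then $q_\sigma\to1$ as $\sigma\to0$, and by independence
$$\E|x(k)|^s\ge p_\sigma(h_*/C)^{s/2}(q_\sigma\gamma^s)^k.$$
This diverges once $q_\sigma\gamma^s>1$. On the event just used, the propagation formula and $\|\mathcal J\|\le1$ give
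$$|x(k)|\le C'\Big(1+\sum_i\big|\log\big(X_i(k-1)\hat X_i(k-1)^{-1}\big)\big|\Big).$$
The second claim follows. \qed

\end{document}
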